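# An upper bound theorem for Pareto fronts under partial order constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning a monotone gene regulatory network to $N$ environments is a linear Multi-objective Optimization Problem (MOP) in which partially ordered variables are each maximized or minimized. Its Pareto front is a union of convex faces. We ask how many faces a front of dimension $r$ can have. For every fixed $r\ge2$, the maximum is $\Theta(N^{\alpha(r)})$, where
$$\alpha(r)=2r-1-\min_{1\le k\le r-1}\Big(k+\frac{r(r-1)}{2k}\Big).$$
These exponents are $1,\frac32,2,\frac83,\frac{13}4,\dots$, and grow as $(2-\sqrt2)\,r$. More generally, we find the maximum, up to a factor depending only on $r$, for all numbers of maximized and of minimized variables. The same result gives the largest number of maximal chains in a lattice of given length with bounded numbers of join- and meet-irreducible elements.

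## 1. Introduction

A gene may be useful in one environment and costly in another. When its response to signals is monotone, its expression levels obey a partial order, and these demands cannot in general all be met. Nghe, Mulder and Tans (2018) formalized this situation as a linear MOP on a coloured Hasse diagram. They measured the Pareto front by its dimension $r$ and its number of faces $N_P$, expressed running times in terms of $N_P$, and tabulated both quantities over all colourings of a $4\times4$ grid.

Here we ask to what extent the first quantity controls the second. Low-dimensional fronts are of particular interest, because they are the ones sought in phenotypic data (Shoval et al., 2012). For convex polytopes, the analogous question is answered by the upper bound theorem of McMullen (1970). A Pareto front, however, need not be convex, and it lies on a polytope whose dimension $N$ is unbounded.

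The closest polyhedral result is due to Eppstein and Löffler (2013). If an intersection of $n$ half-spaces has no bounded face of dimension above $r$, it has $O(n^{r^2})$ bounded faces, and $O(n^r)$ in general position.

We translate our problem into counting the maximal chains of a concept lattice (Ganter and Wille, 1999). Extremal work on these lattices has concentrated on their number of elements (Prisner, 2000; Albano and Chornomaz, 2017). For chains, an elementary argument gives the bound $N^{r-1}$. This is the right order when only one kind of irreducible element is limited, as shown by the truncated Boolean algebras, which Nyman and Swartz (2004) proved extremal among geometric lattices with a given number of atoms. In our problem both kinds are limited. The case $r=3$ is then essentially the point–line incidence problem, solved by Kővári, Sós and Turán (1954) and Reiman (1958). We know of no earlier treatment of general $r$.

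Section 2 interprets the question and section 3 puts it in lattice form. Section 4 states the answer, and section 5 gives explicit extremal fronts and the consequence for lattices. The proofs are in the appendices.

## 2. Trade-offs and regimes in regulatory networks

On a face of the Pareto front, the environments are grouped into aggregates sharing one expression level. Some aggregates are fixed at a bound. Each of the others contains opposite objectives and contributes one degree of freedom. Thus $r$ is the largest number of trade-offs that can be adjusted simultaneously, while $N_P$ counts the alternative ways of grouping the environments, or regulatory regimes.

We allow all partial orders, since all of them arise from binary signals. It suffices to introduce one signal for each environment, present in that environment and in those above it.

## 3. Notations and formulation of the problem

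### 3.1. Pareto optimality

Let $\unlhd$ be a partial order on $\{1,\dots,N\}$, with strict part $\lhd$. The feasible set is the order polytope
$$\Omega=\{x\in[0,1]^N:\ x_i\le x_j\text{ whenever }i\unlhd j\}.$$
The indexes are split into an *ascending* set $A$ of size $p$ and a *descending* set $D$ of size $q$. We write $y\succeq x$ if $y_a\ge x_a$ for all $a\in A$ and $y_d\le x_d$ for all $d\in D$. The front $Par(\Omega)$ is the set of $\succeq$-maximal points of $\Omega$.

A *face of the front* is a maximal convex subset of it. The dimension of the front is the largest dimension of a face.

***The extremal problem.*** Let $F_r(p,q)$ be the largest number $N_P$ of faces of a front of dimension at most $r$, over all problems with $p$ ascending and $q$ descending variables. Let $F_r(N)=\max_{p+q=N}F_r(p,q)$. We seek the order of magnitude of these functions.

### 3.2. Lattice representation of the front

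***Closed sets.*** For $d\in D$, let $C_d$ be the set of $a\in A$ for which $a\lhd d$ does not hold. A subset of $A$ is *closed* if it is an intersection of sets $C_d$, the empty intersection being $A$. The closed sets form a lattice $\mathcal L$ under inclusion, the concept lattice of this relation. We write $\mathrm{cl}(B)$ for the smallest closed set containing $B$. A chain $X_0\subsetneq\dots\subsetneq X_n$ has *length* $n$, and the length of $\mathcal L$ is that of its longest chain.

***Duality.*** Put $X^*=\{d\in D:X\subseteq C_d\}$, so that $X=\bigcap_{d\in X^*}C_d$ when $X$ is closed. Reversing $\unlhd$ and exchanging $A$ with $D$ gives the *dual problem*. The map $X\mapsto X^*$ is an inclusion-reversing bijection from $\mathcal L$ to the lattice of the dual problem.

***Simplices.*** For closed $X$, let $v(X)$ be the $0/1$ vector with support $X\cup(D\setminus X^*)$. A chain of length $n$ defines the $n$-dimensional simplex with vertices $v(X_0),\dots,v(X_n)$.

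**Property 1.** *The front is the union of the simplices of the maximal chains of $\mathcal L$. In particular, its dimension is the length of $\mathcal L$.*

**Property 2.** *If $\mathcal L$ has $M$ maximal chains, then $N_P\le M$. A face of dimension $n$ contains the simplices of at most $n!$ maximal chains.*

Both are proved in Appendix A, using the decomposition into level sets that underlies Stanley's (1986) triangulation of $\Omega$.

## 4. Maximal number of faces

### 4.1. Main result

Define
$$\varphi_r(z)=z^{-\binom r2}\prod_{i=1}^{r-1}\min(z^i,p)\,\min(z^i,q),\qquad \Phi_r(p,q)=\max_{z\ge1}\varphi_r(z),$$
where $z$ is real.

**Theorem 1.** *For all $r\ge2$ and all $p,q\ge r$,*
$$\frac{\Phi_r(p,q)}{r!\,(8r)^{2r}\,2^{\binom r2}}\ \le\ F_r(p,q)\ \le\ (2r)^{3r}\,\Phi_r(p,q).$$
*The lower bound holds even if only faces of dimension $r$ are counted. The upper bound also holds for the number of maximal chains of $\mathcal L$.*

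For example, when $p\le q$,
$$\begin{aligned}
\Phi_2&=p, &\Phi_3&=\min(pq^{1/2},\ p^2),\\
\Phi_4&=\min(pq,\ p^2q^{1/3},\ p^3),\qquad &\Phi_5&=\min(p^{5/3}q,\ p^2q^{3/4},\ p^3q^{1/4},\ p^4).
\end{aligned}$$

The upper bound (Appendix B) comes from random procedures that guess a maximal chain. They guess the large steps of the chain from above, through descending variables. The bound on the length of $\mathcal L$ then confines all the small steps to a small set of ascending variables, where they can be guessed from below. Bounding a count by summing guessing probabilities is the principle of Kraft's inequality, and the confinement is in the spirit of Kleitman and Winston (1982).

The lower bound (Appendix C) uses random points and hyperplanes over a finite field. The parameter $z$ is approximately the size of that field.

### 4.2. Dependence on the total number of objectives

**Corollary 2.** *For fixed $r\ge2$, we have $F_r(N)=\Theta(N^{\alpha(r)})$, where, with $k$ an integer,*
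$$\alpha(r)=\max_{1\le k\le r-1}\Big(2r-1-k-\frac1k\binom r2\Big)=(2-\sqrt2)\Big(r-\frac12\Big)+O(1/r).$$

| $r$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| $\alpha(r)$ | 1 | 3/2 | 2 | 8/3 | 13/4 | 19/5 | 22/5 | 5 |

The first three values suggest the exponent $r/2$, which products of two- and three-dimensional fronts attain. This pattern fails from $r=5$ onwards.

The constant $2-\sqrt2$ also governs fronts whose dimension grows with $N$.

**Corollary 3.** *If $r\to\infty$ and $\log r/\log N\to0$, then $F_r(N)=N^{(2-\sqrt2+o(1))r}$.*

The corollaries are derived in Appendix D.

## 5. Applications

### 5.1. Explicit extremal fronts

Fix an integer $k$ with $r/2\le k\le r-1$ and a prime $s$. Let $A$ and $D$ be two copies of the set of non-zero vectors of $\mathbb F_s^r$, taken up to scalars, with at most $k+1$ non-zero coordinates. Then $N=\Theta(s^k)$. Set $a\lhd d$ when $\sum_i a_id_i\ne0$, and impose no other strict relation.

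A closed set consists of the members of $A$ in a subspace, so $\mathcal L$ has length at most $r$. Conversely, let $W$ be a subspace with $r-k\le\dim W\le k$. The reduced echelon bases of $W$ and $W^\perp$ consist of vectors with at least $r-k-1$ zeros. Hence the members of $A$ in $W$ span $W$ and form a closed set.

There are at least $s^{\binom r2-2\binom{r-k}2}$ nested sequences of subspaces of dimensions $r-k,\dots,k$. They extend to distinct maximal chains of $\mathcal L$. By Property 2, the number of faces is at least a constant times
$$N^{\,2r-1-k-\binom r2/k}.$$
For $r=5$ and $k=3$, the variables are indexed by the points of the five coordinate hyperplanes of a projective 4-space, and the front has $\Theta(N^{8/3})$ faces.

### 5.2. Maximal chains of finite lattices

Given a finite lattice $L$, let $A$ and $D$ be disjoint copies of its sets of join-irreducible and meet-irreducible elements. Set $a\lhd d$ when $a\not\le d$ in $L$. The basic theorem on concept lattices states that $\mathcal L\cong L$ (Ganter and Wille, 1999). Conversely, any $\mathcal L$ is generated under joins by the $p$ sets $\mathrm{cl}(\{a\})$, and under meets by the $q$ sets $C_d$. Theorem 1 therefore gives:

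**Corollary 4.** *Fix $r\ge2$ and let $p,q\ge r$. Among lattices of length at most $r$ with at most $p$ join-irreducible and at most $q$ meet-irreducible elements, the largest number of maximal chains is $\Theta(\Phi_r(p,q))$.*

The lattices are not assumed to be graded.

## 6. Discussion and conclusion

We have determined, up to a factor depending on $r$, how many regulatory regimes can coexist with at most $r$ simultaneous trade-offs. This is the worst-case output size of any algorithm that lists the faces.

The vertices of the front are far fewer. A closed set lies within $\lfloor r/2\rfloor$ steps of one end of a maximal chain, so by (B.1) below there are only $O(N^{\lfloor r/2\rfloor})$ of them.

The extremal fronts need many signals. Suppose that the environments are distinct vectors $I_i\in\mathbb R^\kappa$, ordered coordinatewise. Then
$$C_d=\bigcup_{c=1}^{\kappa}\mathrm{cl}\{a:I_a(c)>I_d(c)\}.$$
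As $d$ varies, each term ranges over a chain of $\mathcal L$. There are thus at most $(r+1)^\kappa$ distinct sets $C_d$, and $N_P\le(r+1)^{\kappa r}$ however finely the gradients are sampled. We leave open the sharp dependence on $\kappa$, as well as the best constants in Theorem 1.

## Appendix A. Proof of the lattice representation

**Step 1: equations of the front.** We claim that $x\in[0,1]^N$ is Pareto optimal if and only if, for all $a\in A$ and $d\in D$,
$$x_a=\min\{x_{d'}:d'\in D,\ a\lhd d'\},\qquad x_d=\max\{x_{a'}:a'\in A,\ a'\lhd d\},\tag{A.1}$$
where $\min\emptyset=1$ and $\max\emptyset=0$.

For $x\in\Omega$, the vector $x'_i=\min\{x_d:d\in D,\ i\unlhd d\}$ is feasible and satisfies $x'\succeq x$. Optimality therefore forces the first equation. The second follows by duality.

Conversely, assume (A.1). The constraints for pairs $a\lhd a'$, $d\lhd d'$ and $a\lhd d$ follow directly. If $d\lhd a$, then any $a'\lhd d$ and any $d'$ with $a\lhd d'$ satisfy $a'\lhd d'$. Hence $x_{a'}\le x_{d'}$, which gives $x_d\le x_a$. So $x\in\Omega$. If $y\in\Omega$ and $y\succeq x$, then
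$$y_a\le\min_{a\lhd d}y_d\le\min_{a\lhd d}x_d=x_a.$$
Dually $y_d\ge x_d$, so $y=x$.

**Step 2: Property 1.** For a $0/1$ vector, put $X=\{a:x_a=1\}$ and $Z=\{d:x_d=0\}$. Equations (A.1) read $X=\bigcap_{d\in Z}C_d$ and $Z=X^*$. Their $0/1$ solutions are thus the vectors $v(X)$.

Thresholding commutes with minima and maxima. So $x$ satisfies (A.1) exactly when, for every $\theta\in(0,1]$, the indicator of $\{i:x_i\ge\theta\}$ does. These indicators are nested, and their integral over $\theta$ is $x$. Hence an optimal point lies in the simplex of a chain. Conversely, all threshold indicators of a point of such a simplex are among its vertices, so that point is optimal.

**Step 3: Property 2.** Let $\Omega_x$ be the smallest face of the polytope $\Omega$ containing $x$. For $y\in\Omega_x$, we can write $x=\epsilon y+(1-\epsilon)y'$ with $\epsilon>0$ and $y'\in\Omega$. Improving $y$ would improve $x$. So $\Omega_x$ lies in the front whenever $x$ does.

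A convex subset of $\Omega$ lies in $\Omega_x$ for any $x$ in its relative interior. Consequently each face $F$ of the front equals $\Omega_x$ for such a point $x$ of $F$.

Assign to each maximal chain a face of the front containing its simplex. If that simplex contains $x$, the assigned face contains $\Omega_x=F$, and so equals $F$. The assignment is therefore onto, and $N_P\le M$.

The affine hull of an $n$-dimensional face is defined by equations $x_i=x_j$, $x_i=0$ and $x_i=1$. Its $0/1$ points, ordered coordinatewise, form a copy of $\{0,1\}^n$, which has $n!$ maximal chains. Each of these contains the image under $v$ of at most one maximal chain of $\mathcal L$. ∎

## Appendix B. Proof of the upper bound

Let $\mathcal L$ have length at most $r$. If it has a maximal chain of length at most 1, that chain is the only one, and the bound holds because $\Phi_r\ge1$.

Fix $2\le n\le r$, and let $\mathcal M_n$ be the set of maximal chains of length $n$. For $\mathbf X=(X_0,\dots,X_n)\in\mathcal M_n$ and $1\le t\le n$, define the non-empty sets
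$$A_t=X_t\setminus X_{t-1},\qquad D_t=X_{t-1}^*\setminus X_t^*.$$
No closed set lies strictly between $X_{t-1}$ and $X_t$. Therefore
$$X_t=\mathrm{cl}(X_{t-1}\cup\{a\})\ \ (a\in A_t),\qquad X_{t-1}=X_t\cap C_d\ \ (d\in D_t).\tag{B.1}$$

Let $0\le\sigma_1\le\dots\le\sigma_n$ be the numbers $\log|A_t|$ in increasing order. Let $0\le\tau_1\le\dots\le\tau_n$ be the numbers $\log|D_t|$, sorted separately. For $1\le j\le n-1$, put
$$\begin{aligned}
f_j(\mathbf X)&=\sum_{i\le j}(\sigma_j-\sigma_i)+\sum_{i\le n-j}(\log q-\tau_i),\\
g_j(\mathbf X)&=\sum_{i\le n-j}(\tau_{n-j}-\tau_i)+\sum_{i\le j}(\log p-\sigma_i).
\end{aligned}$$

Steps 1 and 2 prove
$$\sum_{\mathbf X\in\mathcal M_n}e^{-f_j(\mathbf X)}\le(4r^3)^n,\qquad \sum_{\mathbf X\in\mathcal M_n}e^{-g_j(\mathbf X)}\le(4r^3)^n.\tag{B.2}$$
Steps 3 and 4 find a convex combination of the $f_j$ and $g_j$ that never exceeds $\log\Phi_n$. Step 5 combines the two.

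**Step 1: kernels.** For a closed set $Y$ and an integer $h\ge0$, let
$$K_h(Y)=\bigcap\{X\in\mathcal L:\ |Y\setminus X|\le h\}.$$
This is a closed subset of $Y$. It decreases with $h$, so it takes at most $r+1$ values.

Starting from $Y$, intersect with these sets $X$ one at a time. There are at most $r$ strict decreases, and each removes at most $h$ elements. Hence
$$|Y\setminus K_h(Y)|\le rh.\tag{B.3}$$

**Step 2: guessing a chain.** Consider the following procedure, in which every random choice is uniform.

1. Choose a subset $S\subseteq\{1,\dots,n\}$, and set $Y_n=A$.
2. For $t=n,\dots,1$: if $t\notin S$, choose $d_t\in D$ and set $Y_{t-1}=Y_t\cap C_{d_t}$. If $t\in S$, choose $Y_{t-1}$ among the distinct sets $K_h(Y_t)$, $h\ge0$.
3. Set $U=\bigcup_{t\in S}(Y_t\setminus Y_{t-1})$.
4. Independently for each $t$: if $t\notin S$ and $Y_t\ne Y_{t-1}$, choose $a_t\in Y_t\setminus Y_{t-1}$. Otherwise choose $a_t\in U$, aborting if $U$ is empty.

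The procedure *finds* $\mathbf X$ if $a_t\in A_t$ for all $t$. Since $X_0$ is the least closed set, (B.1) shows that a run finds at most one chain.

Fix $\mathbf X$ and $j$, and put $h=e^{\sigma_j}$. Let $S_0$ be a set of $j$ indexes with the smallest values of $|A_t|$. Thus $|A_t|\le h$ on $S_0$ and $|A_t|\ge h$ elsewhere. Let $E$ be the event that:

- $S=S_0$;
- $d_t\in D_t$ for all $t\notin S$;
- $Y_{t-1}=K_h(Y_t)$ for all $t\in S$.

Then
$$\Pr(E)\ge2^{-n}(r+1)^{-n}\prod_{t\notin S_0}\frac{|D_t|}q .$$

On $E$ we have $|U|\le r^2h$ by (B.3). We also have, for all $t$,
$$Y_t\subseteq X_t\subseteq Y_t\cup U.\tag{B.4}$$
This holds for $t=n$. Assume it for $t$. If $t\notin S$, intersecting with $C_{d_t}$ and using (B.1) gives it for $t-1$. If $t\in S$, then $|Y_t\setminus X_{t-1}|\le|A_t|\le h$, so $Y_{t-1}=K_h(Y_t)\subseteq X_{t-1}$. In this case also $X_{t-1}\subseteq Y_t\cup U=Y_{t-1}\cup U$. This proves (B.4), which implies
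$$A_t\subseteq(Y_t\setminus Y_{t-1})\cup U.$$

Now condition on any outcome of instructions 1–3 belonging to $E$. If $t\notin S$ and $Y_t\ne Y_{t-1}$, then $a_t\in A_t$ with certainty, because
$$Y_t\setminus Y_{t-1}\subseteq X_t\setminus C_{d_t}=A_t.$$
In every other case $A_t\subseteq U$, so $a_t\in A_t$ with probability at least $|A_t|/(r^2h)$. For $t\notin S$, this is at least $r^{-2}$.

The procedure therefore finds $\mathbf X$ with probability at least
$$\big(2(r+1)r^2\big)^{-n}\prod_{t\in S_0}\frac{|A_t|}h\prod_{t\notin S_0}\frac{|D_t|}q\ \ge\ (4r^3)^{-n}e^{-f_j(\mathbf X)}.$$
Summing over $\mathbf X$ gives the first inequality of (B.2). The second is the first applied to the dual problem, with $n-j$ in place of $j$.

**Step 3: the maximum of $\varphi_n$.** As a function of $\log z$, the function $\log\varphi_n$ is concave and piecewise linear. Its initial slope is $\binom n2$ and its final slope is $-\binom n2$. Let $z>1$ be its smallest maximizer. Let $k$ and $l$ count the $i\in\{1,\dots,n-1\}$ with $z^i\le q$ and with $z^i\le p$, respectively.

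The left slope at $z$ is
$$\binom{k+1}2+\binom{l+1}2-\binom n2>0.$$
Since $\binom{k+1}2+\binom{l+1}2\le\binom{k+l+1}2$, we get $k+l\ge n$, and in particular $k,l\ge1$. It follows that $z^n\le pq$, so
$$\varphi_{n+1}(z)/\varphi_n(z)=\min(z^n,\,p,\,q,\,pq/z^n)\ge1.$$
Hence
$$\Phi_n\le\Phi_{n+1}.\tag{B.5}$$

The right slope at $z$ is non-positive. It is obtained from the left slope by replacing $\binom{k+1}2$ with $\binom k2$ if $z^k=q$, and $\binom{l+1}2$ with $\binom l2$ if $z^l=p$. Interpolating between the two slopes gives real numbers $\mu,\nu$ such that
$$\binom k2\le\mu\le\binom{k+1}2,\qquad\binom l2\le\nu\le\binom{l+1}2,\qquad\mu+\nu=\binom n2,\tag{B.6}$$
with $\mu=\binom{k+1}2$ unless $z^k=q$, and $\nu=\binom{l+1}2$ unless $z^l=p$. By definition,
$$\log\Phi_n=\Big[\binom{k+1}2-\mu+\binom{l+1}2-\nu\Big]\log z+(n-1-k)\log q+(n-1-l)\log p.$$
The conditions on $\mu$ and $\nu$ turn this into
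$$\log\Phi_n=\Big(n-\frac{k+1}2-\frac\mu k\Big)\log q+\Big(n-\frac{l+1}2-\frac\nu l\Big)\log p.\tag{B.7}$$

**Step 4: the weights.** Put $m=n-l$, so that $1\le m\le k\le n-1$. Set $G_{m-1}=1$, $G_k=0$, and
$$H_j=\frac{\mu-\binom j2}{j(n-j)}\quad(m\le j\le k),\qquad G_j=\frac{\mu-\binom{j+1}2}{j(n-1-j)}\quad(m\le j<k).$$
Because $\binom n2=\binom j2+\binom{n-j}2+j(n-j)$, we have on the same ranges
$$1-H_j=\frac{\nu-\binom{n-j}2}{j(n-j)},\qquad 1-G_j=\frac{\nu-\binom{n-j}2}{j(n-1-j)}.$$
By (B.6), all these quantities lie in $[0,1]$.

For $m\le j\le k$, define
$$y_j=G_{j-1}-H_j,\qquad w_j=H_j-G_j.$$
These weights do not depend on $\mathbf X$, and their total is 1. The formulas above and (B.6) give
$$\begin{aligned}
y_j&=\frac{G_{j-1}}j\quad(j>m), &\qquad y_m&=\frac{\nu-\binom l2}{ml}\in\Big[0,\frac1m\Big],\\
w_j&=\frac{1-G_j}{n-j}\quad(j<k), & w_k&=\frac{\mu-\binom k2}{k(n-k)}\in\Big[0,\frac1{n-k}\Big].
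\end{aligned}\tag{B.8}$$
In particular the weights are non-negative.

Consider $\Lambda(\mathbf X)=\sum_{j=m}^k(y_jf_j+w_jg_j)$. For $m\le i\le k$, the coefficients of $\sigma_i$ and of $\tau_{n-i}$ in $\Lambda$ are respectively
$$iy_i-G_{i-1}\qquad\text{and}\qquad(n-i)w_i-(1-G_i).$$
Both are non-positive by (B.8). The remaining $\sigma$'s and $\tau$'s occur only with non-positive coefficients.

The coefficient of $\log q$ is
$$\begin{aligned}
\sum_{j=m}^k(n-j)y_j&=\frac{\nu-\binom l2}m+\sum_{j=m+1}^k\Big(\frac\mu{j(j-1)}-\frac12\Big)\\
&=\frac{\binom n2-\binom l2}{n-l}-\frac\mu k-\frac{k-m}2\ =\ n-\frac{k+1}2-\frac\mu k .
\end{aligned}$$
The coefficient of $\log p$ is
$$\begin{aligned}
\sum_{j=m}^kjw_j&=\frac{\mu-\binom k2}{n-k}+\sum_{j=m}^{k-1}\Big(\frac\nu{(n-j)(n-j-1)}-\frac12\Big)\\
&=\frac{\binom n2-\binom k2}{n-k}-\frac\nu l-\frac{k-m}2\ =\ n-\frac{l+1}2-\frac\nu l .
\end{aligned}$$
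As all $\sigma_i,\tau_i\ge0$, comparison with (B.7) gives $\Lambda(\mathbf X)\le\log\Phi_n$.

**Step 5: conclusion.** By convexity of the exponential, every $\mathbf X\in\mathcal M_n$ satisfies
$$\frac1{\Phi_n}\le e^{-\Lambda(\mathbf X)}\le\sum_{j=m}^k\big(y_je^{-f_j(\mathbf X)}+w_je^{-g_j(\mathbf X)}\big).$$
Summing over $\mathbf X$ and applying (B.2) gives $|\mathcal M_n|\le(4r^3)^n\Phi_n$. With (B.5) and Property 2,
$$N_P\le M\le\sum_{n=2}^r(4r^3)^n\,\Phi_r\le(2r)^{3r}\Phi_r.\qquad∎$$

## Appendix C. Proof of the lower bound

**Step 1: a random order.** Let $z$ maximize $\varphi_r$. By Bertrand's postulate there is a prime $s$ with $z\le s\le2z$, and then $\varphi_r(s)\ge2^{-\binom r2}\Phi_r$.

Choose, independently and uniformly, a vector $u_a\in\mathbb F_s^r$ for each $a\in A$ and a linear form $\lambda_d$ on $\mathbb F_s^r$ for each $d\in D$. Set $a\lhd d$ when $\lambda_d(u_a)\ne0$, with no other strict relation. This defines a partial order.

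A closed set has the form $\{a:u_a\in W\}$ for a subspace $W$, and so is determined by the span of its vectors. These spans increase strictly along a chain. Hence $\mathcal L$ has length at most $r$.

**Step 2: good flags.** Call a complete flag $0=W_0\subset\dots\subset W_r=\mathbb F_s^r$ *good* if, for every $t=1,\dots,r$:

- some $u_a$ lies in $W_t\setminus W_{t-1}$;
- some $\lambda_d$ vanishes on $W_{t-1}$ but not on $W_t$.

In a good flag, each $W_t$ is spanned by vectors $u_a$ and is an intersection of kernels of forms $\lambda_d$. The sets $\{a:u_a\in W_t\}$ then form a chain of length $r$ in $\mathcal L$, which determines the flag.

**Step 3: counting.** Split $A$ into $r$ groups, each of size at least $\lfloor p/r\rfloor\ge p/(2r)$, and split $D$ likewise. A random vector satisfies the first condition at index $t$ with probability at least $s^{t-r}/2$. A random form satisfies the second with probability at least $s^{1-t}/2$.

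Among $b$ independent trials of probability $\pi$, one succeeds with probability at least $1-e^{-b\pi}\ge\frac12\min(1,b\pi)$. Using the $t$-th groups for index $t$, we see that a given flag is good with probability at least
$$(8r)^{-2r}\prod_{i=0}^{r-1}\min(1,p/s^i)\min(1,q/s^i).$$

There are at least $s^{\binom r2}$ complete flags. So the expected number of good flags is at least $(8r)^{-2r}\varphi_r(s)$, and some outcome has at least that many. The simplices of the corresponding chains lie in faces of dimension $r$, at most $r!$ in each by Property 2. This gives the lower bound of Theorem 1. ∎

## Appendix D. Proof of the corollaries

**Corollary 2.** When $p=q$, the maximum of $\varphi_r$ is attained at a breakpoint $z=p^{1/k}$ with $1\le k\le r-1$. There,
$$\log_p\varphi_r(z)=\frac{k(k+1)-\binom r2}k+2(r-1-k)=2r-1-k-\frac1k\binom r2.$$
Thus $\Phi_r(p,p)=p^{\alpha(r)}$. The upper bound follows from $\Phi_r(p,q)\le\Phi_r(N,N)$, and the lower bound from taking $p=\lfloor N/2\rfloor$.

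For the expansion of $\alpha$, put $R=\binom r2$ and write
$$k+R/k=2\sqrt R+(k-\sqrt R)^2/k.$$
The minimum of the last term is $O(1/r)$, and $2\sqrt R=\sqrt2\,(r-\frac12)+O(1/r)$. ∎

**Corollary 3.** The upper bound follows from $F_r(N)\le(2r)^{3r}N^{\alpha(r)}$.

For the lower bound, fix $r_0\ge2$. Split the variables into $\lfloor r/r_0\rfloor$ unrelated groups of size at least $\lfloor N/r\rfloor$, and put on each an extremal problem of dimension at most $r_0$. The resulting front is the product of their fronts. Dimensions add and numbers of faces multiply, so
$$F_r(N)\ge\big(c\,\lfloor N/r\rfloor^{\alpha(r_0)}\big)^{\lfloor r/r_0\rfloor}=N^{(\alpha(r_0)/r_0+o(1))r},$$
where $c>0$ depends only on $r_0$. Letting $r_0\to\infty$ completes the proof. ∎
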